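# Thompson Sampling for Minimax Game Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies Thompson sampling (TS) in two-player game trees with noisy leaves. In each round the learner draws one posterior sample per leaf, solves the sampled game, and observes only the leaf where optimal play ends. Its regret is the cumulative distance between the mean of that leaf and the value of the game. To our knowledge, no frequentist regret bound was known for this algorithm on trees in which both players move. We first prove a finite-time $O(\log T)$ bound for any depth, by adapting a subset argument that Wang and Chen introduced for combinatorial semi-bandits. Then, when a single leaf attains the value of the game, we determine the exact limit of the regret divided by $\log T$, and show that for Gaussian leaves no consistent algorithm does better. The limit is the cost of the cheapest proof of the game's value. Thus TS prunes optimally, although it has no pruning rule, forced exploration or variance inflation. Optimality holds for every function built from maxima and minima, including game graphs with transpositions. Finally, we show that an exponential constant term in the regret of TS cannot be avoided.

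## 1 Introduction

In the stochastic multi-armed bandit (MAB) problem, a learner repeatedly pulls one of $m$ arms and sees a noisy outcome. Its regret is the expected loss, over $T$ rounds, relative to the best arm. Lai and Robbins [18] showed that the regret must grow logarithmically and identified the best constant, which is $\sum_i 2/\Delta_i$ for unit-variance Gaussian arms with gaps $\Delta_i>0$. An algorithm that attains the best constant is called *asymptotically optimal*.

Game tree search replaces the single maximum of MAB by alternating maxima and minima. Two players, MAX and MIN, move down a known tree, and the leaf they reach returns a noisy observation of its unknown mean. This is a standard model of Monte Carlo tree search [24, 8, 12]. Its special feature is that most leaves are irrelevant: one refutation is enough to discard a bad move, which is the principle of alpha-beta pruning [15]. Kaufmann and Koolen [12] raised the prospect of optimal *stochastic* pruning, in which the irrelevant leaves receive a vanishing share of the exploration.

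Thompson sampling (TS) [26] draws parameters from the posterior and acts as if they were true. It is asymptotically optimal for MAB [14, 2], and it has an obvious form on a game tree: sample every leaf, solve the sampled game, and play the leaf at the end of its optimal line. Bayesian tree search goes back at least to [25], but the guarantees we know of concern convergence, depth one, or a single player. Two questions have therefore remained open. Does TS have logarithmic regret on a fixed game tree? If so, does it prune optimally? There is reason to doubt the second, since in other structured problems TS is not expected to be asymptotically optimal [19].

We answer both questions affirmatively. Let $v$ be the value of the game and $\mu_i$ the mean of leaf $i$. We charge $\Delta_i=|\mu_i-v|$ for playing leaf $i$, which is the amount by which one of the players falls short of what that player could have guaranteed. At depth one this is the usual regret.

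The first difficulty is that several wrong estimates can jointly hide a good move, so that correcting any one of them changes nothing. Wang and Chen [27] met the same difficulty in combinatorial semi-bandits. Their key lemma finds a subset $Z$ of the optimal action such that accurate samples on $Z$ force all of $Z$ to be observed. In a game this statement fails: only one leaf is observed, and when the samples on $Z$ are accurate, MIN may simply avoid $Z$. We keep their idea of shrinking a subset while spending a little accuracy at each step, but we move the samples of $Z$ into a narrow window *below* $v$. There they are high enough for MAX to enter and low enough for MIN to choose one of them.

The second difficulty is to find the constant. The lower bound is a covering linear program with one constraint per strategy, and TS never looks at it. We show that the play counts of TS evolve like the weights of a multiplicative-weights method for exactly this program, and we control them with a logarithmic potential.

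Our contributions are the following.

(a) The sampled value of the game is $\varepsilon$-accurate in all but a bounded expected number of rounds. This gives a finite-time $O(\log T)$ regret bound (Theorem 1).

(b) If a single leaf has mean $v$, the regret divided by $\log T$ converges to an explicit constant $C^*$ (Theorem 2), and for Gaussian leaves $C^*$ is the best possible constant (Theorem 3).

(c) The constant term of the regret must be exponential in the size of an optimal strategy (Theorem 4).

(d) On a tree, $C^*$ is the cost of the cheapest pair of optimal strategies, and leaves that lie in no such pair are played $o(\log T)$ times (Theorem 5).

### 1.1 Related Work

Tesauro et al. [25] prove convergence of Bayesian search in minimax trees under rules that sample every leaf infinitely often. Bai et al. [3] use TS for single-agent planning, and Greshler et al. [10] prove an $O(\sqrt T)$ Bayesian regret bound for TS on single-agent trees. Our bounds hold for each fixed two-player game. They also bound the bias of the average observation, as an estimate of $v$, by $O(\log T/T)$. This bias is the quantity studied for UCT and its variants in [16, 23].

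The closest frequentist result for TS in games is by Abe, Ariu and Wang [1]. They study self-play in simultaneous-move matrix games with Gaussian noise and a unique equilibrium. They find the exact coefficient of the $\sqrt T$ term of the cumulative duality gap. For pure equilibria they prove an $O(\log T)$ bound, with a lower bound of the same order on a class of games. Our games are turn-based and of any depth, our regret measures the leaf actually reached, and we match the constant of the $\log T$ term. Ito et al. [11] obtain logarithmic maximin regret in matrix games with other algorithms.

Most theory for our tree model concerns identification with fixed confidence [24, 8, 12]. Kaufmann, Koolen and Garivier [13] list asymptotically optimal tree search as an open problem, and solve a depth-one threshold test by sampling from a conditioned posterior. Nameki et al. [21] treat the threshold test on deeper trees by computing the optimal allocation explicitly. We study regret and make no claim about stopping times. Our lower bound is an instance of the general one of Graves and Lai [9]. Generic methods such as OSSB [5] attain bounds of this type under regularity conditions, by solving an estimated allocation program and forcing exploration. The point of Theorem 2 is that plain TS needs neither device.

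Lemma 1 below adapts Lemma 2 of Wang and Chen [27], whose analysis builds on [17]. Comparing the probability of a bad round with that of an informative round is due to Agrawal and Goyal [2]. Theorem 4 is the analogue for games of the exponential lower bounds in [27, 28]. In the proof of Theorem 2, we use pivotal coordinates as in Russo's formula [22], and the potential is modeled on the packing algorithm of Garg and Könemann [7].

## 2 Model and Definitions

### 2.1 Minimax Bandit Problem Formulation

An instance consists of leaves $[m]=\{1,\dots,m\}$ with unknown means $\mu=(\mu_1,\dots,\mu_m)$, and two known nonempty families $\mathcal I,\mathcal J$ of nonempty subsets of $[m]$ such that, for all $\theta\in\mathbb R^m$,

$$f(\theta):=\max_{S\in\mathcal I}\min_{i\in S}\theta_i=\min_{S\in\mathcal J}\max_{i\in S}\theta_i. \tag{1}$$

We call the members of $\mathcal I$ and $\mathcal J$ the *strategies* of MAX and MIN. Every $\mathcal I$ has such a partner $\mathcal J$, namely the sets that meet all members of $\mathcal I$ [6]. Hence $f$ can be any function built from coordinates by maxima and minima.

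In round $t$ the learner plays one leaf $i(t)$. The $n$-th play of leaf $i$ returns $X_{i,n}$.

**Assumption 1.** The variables $X_{i,n}$ are independent, and $\mathbb E[e^{s(X_{i,n}-\mu_i)}]\le e^{s^2/2}$ for all $s\in\mathbb R$.

This covers unit-variance Gaussian leaves and all leaves with outcomes in $[-1,1]$.

Let $v=f(\mu)$ and $\Delta_i=|\mu_i-v|$. We suppose that some gap is positive, and write $\Delta_{\min}$ and $\Delta_{\max}$ for the smallest and largest positive gaps. The regret is

$$Reg(T)=\mathbb E[R_T],\qquad R_T=\sum_{t=1}^T\Delta_{i(t)}.$$

A strategy $S\in\mathcal I$ is *optimal* if $\min_{i\in S}\mu_i=v$, and $S\in\mathcal J$ is *optimal* if $\max_{i\in S}\mu_i=v$. Let $k^*$ be the least integer such that each player has an optimal strategy with at most $k^*$ leaves. Let

$$L=\{i:\mu_i<v\},\qquad U=\{i:\mu_i>v\}.$$

The exact asymptotics need one more assumption, which holds for almost every $\mu$.

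**Assumption 2.** Exactly one leaf $i^*$ has mean $v$.

The *mirror* of an instance exchanges $\mathcal I$ with $\mathcal J$ and negates all observations. Its value function is $\theta\mapsto-f(-\theta)$. It has the same gaps, and $L$ and $U$ are exchanged.

### 2.2 Game Trees

In a game tree every internal node belongs to MAX or to MIN, and $f(\theta)$ is the minimax value of the root. We identify a pure strategy with the set of leaves that the opponent can reach against it. At a player's own node, a strategy is a strategy for one child. At an opponent's node, it is a union of strategies, one for each child. These families satisfy (1). The general model also contains game graphs in which several lines reach the same position, bottleneck paths, and order statistics such as the median.

## 3 Minimax Thompson Sampling

Let $N_i(t)$ be the number of plays of leaf $i$ before round $t$. Let $\hat\mu_{i,n}$ be the average of $X_{i,1},\dots,X_{i,n}$, and put $\hat\mu_i(t)=\hat\mu_{i,N_i(t)}$. Minimax Thompson sampling (MTS) uses the exact posterior of the unit-variance Gaussian model with a flat prior.

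> **Algorithm 1: Minimax Thompson Sampling (MTS)**
>
> 1. In rounds $1,\dots,m$, play every leaf once.
> 2. For $t=m+1,m+2,\dots$:
>    - Draw $\theta_i(t)\sim\mathcal N(\hat\mu_i(t),1/N_i(t))$ independently for all $i$.
>    - Play the leaf $i(t)$ with $\theta_{i(t)}(t)=f(\theta(t))$, and update its count and average.

The samples are almost surely distinct, so $i(t)$ is well defined. A round costs one evaluation of $f$, and the strategies are never listed. With negated samples, MTS plays the same leaves on the mirror instance. Every statement about MAX therefore has a counterpart about MIN.

Let $\mathcal F_t$ be generated by the samples and observations of rounds $1,\dots,t$. We write $\Pr_t$ for probability given $\mathcal F_{t-1}$, $\mathbb I$ for an indicator, and $z_+=\max\{z,0\}$.

### 3.1 Regret Upper Bound of MTS

**Theorem 1.** *Under Assumption 1, for every $\varepsilon>0$,*

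$$\mathbb E\Big[\sum_{t>m}\mathbb I\big[|f(\theta(t))-v|>\varepsilon\big]\Big]\le G(\varepsilon):=2\left(1+\frac{2{k^*}^2}{\varepsilon^2}\log\Big(1+\frac{5{k^*}^2}{\varepsilon^2}\Big)\right)^{k^*}. \tag{2}$$

*If $\varepsilon<\Delta_{\min}/2$, then for every $T$,*

$$Reg(T)\le\sum_{i:\Delta_i>0}\frac{2\Delta_i\log T}{(\Delta_i-2\varepsilon)^2}+\Delta_{\max}\Big(G(\varepsilon)+2m+\frac{4m}{\varepsilon^2}\Big). \tag{3}$$

The bound allows ties among the means, and the depth does not enter its $\log T$ term. It still charges every leaf with a positive gap. Section 3.2 removes the unnecessary ones.

#### 3.1.1 Proof of Theorem 1

We use the following standard bounds throughout the paper.

**Fact 1** (see [4] for the last inequality). Let $\varphi$ and $\bar\Phi$ be the standard normal density and upper tail. Then $\bar\Phi(z)\le\frac12e^{-z^2/2}$ for $z\ge0$. Moreover, for $z\ge 0$,

$$\bar\Phi(z)\ge\varphi(z+1),\qquad z\le\varphi(z)/\bar\Phi(z)\le z+1.$$

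Fix an optimal $S^*\in\mathcal I$ with $|S^*|\le k^*$. Put $\delta=\varepsilon/k^*$ and $a_j=v-\varepsilon+j\delta$ for $0\le j\le k^*$, so that $a_j\le v$. For a nonempty $Z\subseteq S^*$ of size $j$, define two events:

- $\mathcal E_{Z,1}(\theta)$: for every $\theta'_Z\in(a_{j-1},a_j)^Z$, we have $f(\theta'_Z,\theta_{Z^c})=\min_{i\in Z}\theta'_i$;
- $\mathcal E_{Z,2}(\theta)$: $\theta_i<a_{j-1}$ for every $i\in Z$.

The first event depends only on $\theta_{Z^c}$. It says that a leaf of $Z$ is played whenever all samples of $Z$ fall in the window. The second depends only on $\theta_Z$.

**Lemma 1.** *If $f(\theta)<v-\varepsilon$, then $\mathcal E_{Z,1}(\theta)$ and $\mathcal E_{Z,2}(\theta)$ both hold for some nonempty $Z\subseteq S^*$.*

*Proof.* Call $Z\subseteq S^*$ *sufficient* if some $S\in\mathcal I$ has $\theta_i\ge a_{|Z|}$ for all $i\in S\setminus Z$. The set $S^*$ is sufficient, with $S=S^*$. The empty set is not, because $f(\theta)<a_0$. Take a sufficient set $Z$ of the smallest size $j\ge1$, with witness $S_0$. For each $z\in Z$ the set $Z\setminus\{z\}$ is not sufficient, which means:

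(∗) every $S\in\mathcal I$ contains a leaf $i\in Z^c\cup\{z\}$ with $\theta_i<a_{j-1}$.

For $S=S_0$ this leaf can only be $z$. This proves $\mathcal E_{Z,2}(\theta)$.

Now take $\theta'_Z\in(a_{j-1},a_j)^Z$, and let $z$ be a coordinate where it is smallest. The strategy $S_0$ shows that $f(\theta'_Z,\theta_{Z^c})\ge\theta'_z$. By (∗), every $S\in\mathcal I$ contains either $z$ or a leaf outside $Z$ whose value is below $a_{j-1}$. Hence $f(\theta'_Z,\theta_{Z^c})\le\theta'_z$. ∎

The next lemma compares falling below a window with falling inside it. It is proved in Appendix A.

**Lemma 2.** *Let $\mu_i\ge a+\delta$. Let $\rho_{i,n}$ be the ratio of the masses that $\mathcal N(\hat\mu_{i,n},1/n)$ gives to $(-\infty,a)$ and to $(a,a+\delta)$. Then*

$$\sum_{n\ge1}\mathbb E[\rho_{i,n}]\le g:=\frac2{\delta^2}\log\Big(1+\frac5{\delta^2}\Big).$$

**The sampled value:** Fix $Z$ of size $j$ and define $\rho_{i,n}$ with $a=a_{j-1}$. Lemma 2 applies to each $i\in Z$, since $\mu_i\ge v\ge a_j$. The samples are conditionally independent, so

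$$\begin{aligned}
\Pr\nolimits_t\big[\mathcal E_{Z,1}(\theta(t))\wedge\mathcal E_{Z,2}(\theta(t))\big]
&=\Big(\prod_{i\in Z}\rho_{i,N_i(t)}\Big)\Pr\nolimits_t\big[\mathcal E_{Z,1}(\theta(t)),\ \theta_Z(t)\in(a_{j-1},a_j)^Z\big]\\
&\le\Big(\prod_{i\in Z}\rho_{i,N_i(t)}\Big)\Pr\nolimits_t[i(t)\in Z].
\end{aligned}$$

The vector $(N_i(t))_{i\in Z}$ takes distinct values in the rounds with $i(t)\in Z$. Therefore

$$\sum_{t>m}\Pr\big[\mathcal E_{Z,1}(\theta(t))\wedge\mathcal E_{Z,2}(\theta(t))\big]\le\mathbb E\Big[\sum_{t>m}\mathbb I[i(t)\in Z]\prod_{i\in Z}\rho_{i,N_i(t)}\Big]\le\mathbb E\Big[\prod_{i\in Z}\sum_{n\ge1}\rho_{i,n}\Big]\le g^{|Z|}.$$

The last step uses that $\sum_n\rho_{i,n}$ depends only on the sequence $(X_{i,n})_n$, so these sums are independent across leaves. By Lemma 1 and a sum over $Z$, the expected number of rounds with $f(\theta(t))<v-\varepsilon$ is at most $(1+g)^{k^*}$. The mirror instance gives the same bound for $f(\theta(t))>v+\varepsilon$. This proves (2).

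**The regret:** For $\Delta_i>0$ put $\ell_i=2\log T/(\Delta_i-2\varepsilon)^2$. At most $\ell_i$ plays of leaf $i$ have $1\le N_i(t)\le\ell_i$. Let $Y_T$ count all other plays, up to round $T$, of leaves with positive gap. Since $\theta_{i(t)}(t)=f(\theta(t))$, each such play of a leaf $i$ is one of the $m$ initial plays or falls in one of three cases.

- $|f(\theta(t))-v|>\varepsilon$. These rounds contribute at most $G(\varepsilon)$ in expectation, over all leaves.
- $|\hat\mu_i(t)-\mu_i|>\varepsilon$. These contribute at most $\sum_{n\ge1}2e^{-n\varepsilon^2/2}\le4/\varepsilon^2$ per leaf.
- $N_i(t)>\ell_i$ and $|\theta_i(t)-\hat\mu_i(t)|\ge\Delta_i-2\varepsilon$. By Fact 1 this has probability at most $1/T$ in each round, so it contributes at most $1$ per leaf.

We conclude that

$$R_T\le\sum_{i:\Delta_i>0}\Delta_i\ell_i+\Delta_{\max}Y_T,\qquad \mathbb E[Y_T]\le G(\varepsilon)+2m+\frac{4m}{\varepsilon^2}, \tag{4}$$

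which gives (3). ∎

### 3.2 Asymptotic Optimality

From now on Assumption 2 holds. Let $\mathcal I_0$ and $\mathcal J_0$ consist of the strategies in $\mathcal I$ and $\mathcal J$ that do not contain $i^*$. Every $S\in\mathcal I_0$ meets $L$, because $\min_{i\in S}\mu_i\le v$ and no leaf of $S$ has mean $v$. Define

$$C_L=\min\Big\{\sum_{i\in L}\frac{2y_i}{\Delta_i}\ :\ y\ge0,\ \sum_{i\in S\cap L}y_i\ge1\ \text{ for all }S\in\mathcal I_0\Big\}. \tag{5}$$

Define $C_U$ in the same way from $U$ and $\mathcal J_0$, and let $C^*=C_L+C_U$. The variable $y_i$ stands for the evidence $N_i\Delta_i^2/2$ collected at leaf $i$, in units of $\log T$. The constraints ask that every deviation from $i^*$ be refuted.

**Theorem 2.** *Under Assumptions 1 and 2, MTS satisfies*

$$\lim_{T\to\infty}\frac{Reg(T)}{\log T}=C^*.$$

*Almost surely, $R_T/\log T\to C^*$ as well, and every limit point of $\big(N_i(T)\Delta_i^2/(2\log T)\big)_{i\in L}$ is an optimal solution of (5). The corresponding statement holds for $U$.*

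Call an algorithm *consistent* if, for leaves distributed as $\mathcal N(\mu_i,1)$, its regret is $o(T^a)$ for every $a>0$ and every $\mu\in\mathbb R^m$. MTS is consistent by Theorem 1.

**Theorem 3.** *For $\mathcal N(\mu_i,1)$ leaves satisfying Assumption 2, every consistent algorithm has $\liminf_{T}Reg(T)/\log T\ge C^*$. Hence MTS is asymptotically optimal.*

Neither theorem requires (5) to have a unique solution.

#### 3.2.1 Proof of Theorem 2

Put $D_t=\sum_{i\in L}\Delta_iN_i(t)$. The main task is to show that $D_T/\log T\to C_L$ almost surely, and for this we may assume $L\ne\emptyset$. Fix $\varepsilon=\min\{1,\Delta_{\min}\}/4$. All rounds considered below, including those in sums, satisfy $t>m$ and $t^{-1/3}\le\varepsilon$.

**Typical paths:** We write $K$ for a finite positive constant that may change from line to line. It may depend on the instance and on the sample path, but not on the round, the counts, or the level $x$ introduced below. The following hold almost surely.

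- **(P1)** $|\hat\mu_{i,n}-\mu_i|\le Kn^{-2/5}$ for all $i$ and $n$.
- **(P2)** $N_i(t)\le K\log^2t$ for all $i\ne i^*$.
- **(P3)** For all large $t$, $|f(\theta(t))-v|\le\varepsilon$ and $|\theta_{i^*}(t)-v|\le t^{-1/3}$.

Property (P1) follows from Assumption 1 and the Borel–Cantelli lemma. For (P2), inequality (4) and Markov's inequality give $\sum_s\Pr[Y_{2^s}>s^2]<\infty$. Hence $R_{2^s}=O(s^2)$ almost surely, and $R_T$ is nondecreasing. The first part of (P3) follows from (2). For the second part, the standard normal variable $\sqrt{N_{i^*}(t)}\,(\theta_{i^*}(t)-\hat\mu_{i^*}(t))$ is eventually at most $2\sqrt{\log t}$ in absolute value. Also $N_{i^*}(t)\ge t/2$ eventually by (P2), and (P1) completes the argument.

The next lemma lets us replace plays by their conditional probabilities. We use it only countably many times.

**Lemma 3.** *Let $\mathcal B(t)\in\mathcal F_t$ be events that imply $i(t)=i$. Let $\psi_t$ be $\mathcal F_{t-1}$-measurable with $0\le\psi_t\le1/N_i(t)$. Then $\sum_t\psi_t\big(\mathbb I[\mathcal B(t)]-\Pr_t[\mathcal B(t)]\big)$ converges almost surely.*

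*Proof.* The partial sums form a martingale whose second moments are at most $\mathbb E\sum_t\psi_t^2\,\mathbb I[\mathcal B(t)]\le\sum_{n\ge1}n^{-2}$. ∎

**The probability of playing a leaf:** Let $W_t=[v-t^{-1/3},v+\varepsilon]$. Call round $t$ *upward* if $f(\theta(t))>\theta_{i^*}(t)$ and $f(\theta(t))\in W_t$. Call it *downward* if it is upward in the mirror instance. By (P3), every sufficiently late round with $i(t)\ne i^*$ is of exactly one of these types. Define

$$p_i(t)=\Pr\nolimits_t[t\text{ is upward},\ i(t)=i],\qquad \bar p_i(t)=\Pr\nolimits_t[t\text{ is downward},\ i(t)=i].$$

Call a set $H$ of leaves *winning* if it contains a member of $\mathcal I_0$. Call $i$ *pivotal* for $H$ if $H$ is winning and $H\setminus\{i\}$ is not. For a level $x$, let $H_x=\{i\ne i^*:\theta_i(t)>x\}$. We suppress $t$ in the following notation:

- $\phi_i(x)$ is the conditional density of $\theta_i(t)$, $\pi_i(x)=\Pr_t[\theta_i(t)>x]$, and $h_i=\phi_i/\pi_i$;
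- $\gamma(x)=\Pr_t[\theta_{i^*}(t)<x]$;
- $q(x)=\Pr_t[H_x\text{ is winning}]$ and $q_i(x)=\Pr_t[i\text{ is pivotal for }H_x]\le q(x)$.

A strategy containing $i^*$ has minimum at most $\theta_{i^*}$. So $f(\theta)=x>\theta_{i^*}$ holds exactly when $\max_{S\in\mathcal I_0}\min_{j\in S}\theta_j=x>\theta_{i^*}$. Given $\theta_i(t)=x$, and up to a null set, this maximum equals $x$ exactly when $H_x\cup\{i\}$ is winning and $H_x\setminus\{i\}$ is not. That event involves neither $\theta_i(t)$ nor $\theta_{i^*}(t)$, and it has probability $q_i(x)/\pi_i(x)$. Thus, for every $i\ne i^*$,

$$p_i(t)=\int_{W_t}\gamma(x)h_i(x)q_i(x)\,dx. \tag{6}$$

We measure the progress made in round $t$ by

$$\lambda_t=\int_{W_t}\gamma(x)q(x)\,dx\le1.$$

Two inequalities relate $q$ to the $q_i$, one in each direction.

**Lemma 4.** *Let $\mathcal I_0\ne\emptyset$, let $y$ be feasible for (5), and let $\beta=4^m/\prod_{j\in L}(1-\pi_j)$. At every level $x$,*

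$$q\le\sum_{i\in L}q_i\,(y_i+\beta\pi_i), \tag{7}$$

$$\sum_{i\in L}q_i\log\frac1{\pi_i}\le q\log\frac{2^m}{q}. \tag{8}$$

*Proof.* Write $H=H_x$. Inequality (7) is linear in $q$ and the $q_i$, so it suffices to prove it conditionally on $H\cap U$. Call $M\subseteq L$ *minimal* if it is inclusion-minimal among the sets for which $M\cup(H\cap U)$ is winning. Then $H$ is winning exactly when it contains a minimal set. Each minimal $M$ contains $S\cap L$ for some $S\in\mathcal I_0$, so $\sum_{i\in M}y_i\ge1$.

If $H$ contains exactly one minimal set, all leaves of that set are pivotal. This case therefore has probability at most $\sum_{i\in L}y_iq_i$.

Otherwise a winning $H$ contains two distinct minimal sets $M,M'$. Fix such a pair. Let $i$ have the largest $\pi_i$ in their symmetric difference, and name the sets so that $i\in M$. There is a leaf $j\in M'\setminus M$, and $\pi_j\le\pi_i$. Leaf $i$ is pivotal whenever $H\cap L=M$. Hence

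$$\Pr[M\cup M'\subseteq H]\le\pi_i\prod_{l\in M}\pi_l\le\frac{\pi_iq_i}{\prod_{l\in L}(1-\pi_l)}.$$

There are at most $4^m$ pairs, which proves (7).

For (8), let $V=\sum_{i\in H\cap L}\log(1/\pi_i)$, and take expectations given $\mathcal F_{t-1}$. Then $\mathbb E[e^V]=\prod_{i\in L}(2-\pi_i)\le2^m$. Pivotal leaves belong to $H$, so the left side of (8) is at most $q\,\mathbb E[V\mid H\text{ winning}]$. By Jensen's inequality this is at most $q\log\mathbb E[e^V\mid H\text{ winning}]\le q\log(2^m/q)$. ∎

The error attached to leaf $i$ in (7) decreases with that leaf's own count. For this reason we never need to know which leaves are played infinitely often. The required Gaussian estimates are proved in Appendix A.

**Lemma 5.** *On a path satisfying (P1), write $N_i=N_i(t)$. For $|x-v|\le\varepsilon$:*

*(a) $1-\pi_i(x)\ge1/K$ and $\phi_i(x)\le K$ for $i\in L$, and $\pi_i(x)\ge1/K$ for $i\in U$.*

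*For $i\in L$ and $x\in W_t$:*

*(b) $\pi_i(x)\le KN_i^{-1/3}$ and $1/h_i(x)\le1/(N_i\Delta_i)+KN_i^{-4/3}$;*

*(c) $\Delta_ih_i(x)\le2\log(1/\pi_i(x))+KN_i^{2/3}$;*

*(d) if also $x\le v+N_i^{-1/3}$, then $\log(1/\pi_i(x))\le N_i\Delta_i^2/2+KN_i^{2/3}$.*

**One round:** In this step and the next, suppose $\mathcal I_0\ne\emptyset$, so that $C_L>0$ and $\lambda_t>0$. Fix an optimal solution $y$ of (5) and put $w_i=y_i/\Delta_i$. Then $\sum_{i\in L}w_i=C_L/2$. Let

$$\alpha_t=\min_{S\in\mathcal I_0}\sum_{i\in S\cap L}\frac{N_i(t)\Delta_i^2}{2}>0.$$

The vector $\big(N_i(t)\Delta_i^2/(2\alpha_t)\big)_{i\in L}$ is feasible for (5) and has cost $D_t/\alpha_t$. Therefore

$$\alpha_t\le D_t/C_L. \tag{9}$$

**Lemma 6.** *Almost surely, for all large $t$,*

$$\lambda_t\le\sum_{i\in L}p_i(t)\Big(\frac{w_i}{N_i(t)}+\frac{K}{N_i(t)^{4/3}}\Big), \tag{10}$$

$$\sum_{i\in L}\Delta_ip_i(t)\le\lambda_t\Big(2\log\frac1{\lambda_t}+KD_t^{2/3}\Big), \tag{11}$$

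$$\log\frac1{\lambda_t}\le\alpha_t+KD_t^{2/3}. \tag{12}$$

*Proof.* Lemma 5(a) gives $\beta\le K$ on $W_t$. By (7) and Lemma 5(b),

$$q\le\sum_{i\in L}h_iq_i\,\frac{y_i+\beta\pi_i}{h_i}\le\sum_{i\in L}h_iq_i\Big(\frac{w_i}{N_i}+KN_i^{-4/3}\Big).$$

Multiplying by $\gamma$, integrating over $W_t$ and using (6) gives (10).

Next, $D_t\ge\Delta_{\min}$ and $N_i\le D_t/\Delta_{\min}$ for $i\in L$. By Lemma 5(c), (8) and $q_i\le q$,

$$\gamma\sum_{i\in L}\Delta_ih_iq_i\le2\gamma q\log\frac1q+KD_t^{2/3}\gamma q\le2\gamma q\log\frac1{\gamma q}+KD_t^{2/3}\gamma q.$$

The function $s\log(1/s)$ is concave and $W_t$ has length at most $1$. Jensen's inequality gives $\int_{W_t}\gamma q\log\frac1{\gamma q}\le\lambda_t\log\frac1{\lambda_t}$, and (11) follows.

Finally let $r=\frac\varepsilon2\big(\sum_{i\in L}N_i\big)^{-1/3}$. By (P1) and (P2), $\hat\mu_{i^*}(t)\le v+r$ for large $t$. Hence $\gamma\ge1/2$ on $[v+r,v+2r]\subseteq W_t$. If $S$ attains $\alpha_t$, then

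$$\lambda_t\ge\frac r2\prod_{i\in S}\pi_i(v+2r).$$

Apply Lemma 5(d) on $S\cap L$ and Lemma 5(a) on $S\cap U$. Since $\log(2/r)\le KD_t^{2/3}$, we obtain (12). ∎

**Remark 1.** For intuition, view $\lambda_t$ as an amount of flow sent along the least refuted strategy, and give leaf $i$ capacity $1/\Delta_i$. Since $h_i\approx N_i\Delta_i$, formula (6) says that $\log N_i$ grows by the flow through $i$ divided by its capacity. This is the update of Garg and Könemann [7] for the dual of (5). The proof does not rely on this interpretation.

**Summing over rounds:** Let $\Lambda_T=\sum_{t\le T}\lambda_t$.

**Lemma 7.** *Almost surely, for all large $T$:*

*(a) $\Lambda_T\le\frac{C_L}2\log D_T+K$, and in particular $\Lambda_T\le K\log\log T$;*

*(b) $\sum_t\lambda_tD_t^{-1/3}<\infty$;*

*(c) $\alpha_T+KD_T^{2/3}\ge(1-o(1))\log T$, and in particular $D_T\ge(\log T)/K$.*

*Proof.* By Lemma 3,

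$$\sum_{t\le T}\frac{p_i(t)}{N_i(t)}\le K+\sum_{t\le T}\frac{\mathbb I[i(t)=i]}{N_i(t)}\le K+\log N_i(T).$$

In the same way, $\sum_tp_i(t)N_i(t)^{-4/3}<\infty$. Summing (10) and using $N_i(T)\le D_T/\Delta_i$ gives the first bound in (a). The second follows from (P2).

By (a), $D_t^{-1/3}\le Ke^{-c\Lambda_t}$ with $c=2/(3C_L)$. Since $\sum_t\lambda_te^{-c\Lambda_t}\le\int_0^\infty e^{-cs}ds$, we get (b).

The sequences $\alpha_t$ and $D_t$ are nondecreasing. So (12), applied for $T/2\le t\le T$, gives

$$\frac T2\exp\big(-\alpha_T-KD_T^{2/3}\big)\le\Lambda_T\le K\log\log T.$$

This is the first claim of (c). The second follows from (9). ∎

**The downward rounds:** A leaf of $L$ can also be played in a downward round. We show that, whether or not $\mathcal I_0$ is empty,

$$\sum_t\frac{\bar p_i(t)}{\log t}<\infty\qquad\text{for all }i\in L. \tag{13}$$

If $\mathcal J_0=\emptyset$, there are no downward rounds. Otherwise let $\bar\lambda_t$ be the quantity $\lambda_t$ of the mirror instance. In the mirror version of (6), the factor $h_i$ becomes $\phi_i(x)/(1-\pi_i(x))$ with $|x-v|\le\varepsilon$. This is at most $K$ by Lemma 5(a), so $\bar p_i(t)\le K\bar\lambda_t$. Lemma 7(a) for the mirror instance gives $\sum_{t\le T}\bar\lambda_t\le K\log\log T$. The rounds with $2^s\le\log t<2^{s+1}$ therefore contribute at most $K(s+1)2^{-s}$ to (13), which is summable in $s$.

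**The upper limit:** Fix a rational $\eta>0$ and let $\mathcal T=\{t:D_t>(C_L+\eta)\log t\}$. We claim that

$$\sum_{t\in\mathcal T}\sum_{i\in L}\frac{\Delta_i\,(p_i(t)+\bar p_i(t))}{D_t}<\infty. \tag{14}$$

The terms with $\bar p_i$ are summable by (13). If $\mathcal I_0=\emptyset$, all $p_i$ vanish and the claim holds. Otherwise define

$$\kappa_t=\frac{C_L\log(1/\lambda_t)}{D_t}.$$

By (11), (12) and (9), for large $t$,

$$\frac{C_L}2\sum_{i\in L}\frac{\Delta_ip_i(t)}{D_t}\le\lambda_t\kappa_t+K\lambda_tD_t^{-1/3},\qquad \kappa_t\le1+KD_t^{-1/3}. \tag{15}$$

By (P3) and Lemma 3 with $\psi_t=\Delta_i/D_t$,

$$\log D_T\le K+\sum_{t\le T}\frac{D_{t+1}-D_t}{D_t}\le K+\sum_{t\le T}\sum_{i\in L}\frac{\Delta_i\,(p_i(t)+\bar p_i(t))}{D_t}.$$

The terms with $\bar p_i$ have a bounded sum, by (13) and Lemma 7(c). Combining this display with Lemma 7(a), Lemma 7(b) and the first part of (15) yields

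$$\sum_{t\le T}\lambda_t\le\frac{C_L}2\log D_T+K\le\sum_{t\le T}\lambda_t\kappa_t+K.$$

The second part of (15) and Lemma 7(b) give $\sum_t\lambda_t(\kappa_t-1)_+<\infty$. It follows that

$$\sum_t\lambda_t(1-\kappa_t)_+<\infty. \tag{16}$$

Choose $s>1$ with $sC_L<C_L+\eta$. Each $t\in\mathcal T$ has either $\lambda_t\le t^{-s}$ or $\kappa_t\le sC_L/(C_L+\eta)<1$. So (16) implies $\sum_{t\in\mathcal T}\lambda_t<\infty$. By (15), $\sum_{i\in L}\Delta_ip_i(t)/D_t\le K\lambda_t$, and (14) follows.

Now apply (P3) and Lemma 3 with $\psi_t=\mathbb I[t\in\mathcal T]\Delta_i/D_t$. They turn (14) into

$$\sum_{t\in\mathcal T}\log\frac{D_{t+1}}{D_t}\le\sum_{t\in\mathcal T}\frac{D_{t+1}-D_t}{D_t}<\infty.$$

If $\mathcal T$ contained all large rounds, $D_t$ would be bounded, contradicting the definition of $\mathcal T$. Hence the last round $\tau\le T$ outside $\mathcal T$ tends to infinity with $T$, and

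$$D_{T+1}\le\big((C_L+\eta)\log T+\Delta_{\max}\big)\exp\Big(\sum_{t\in\mathcal T,\ t>\tau}\log\frac{D_{t+1}}{D_t}\Big)=(C_L+\eta+o(1))\log T.$$

Letting $\eta\to0$ gives $\limsup_TD_T/\log T\le C_L$.

**The limit and the expectation:** If $\mathcal I_0=\emptyset$, then $C_L=0$ and the normalized counts tend to zero, as required. Otherwise, $D_T=O(\log T)$ and Lemma 7(c) give $\liminf_T\alpha_T/\log T\ge1$. The bounded vectors $\big(N_i(T)\Delta_i^2/(2\log T)\big)_{i\in L}$ have cost $D_T/\log T$ in (5). Each of their limit points is thus feasible with cost at most $C_L$, and so it is optimal. In particular $D_T/\log T\to C_L$.

The mirror instance gives the same conclusions for $U$. Hence $R_T/\log T\to C^*$ almost surely.

By (4), there is a deterministic $b\ge C^*$ with $\sup_T\mathbb E[(R_T-b\log T)_+]<\infty$. Bounded convergence applied to $\min\{R_T/\log T,b\}$ now gives $Reg(T)/\log T\to C^*$. ∎

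#### 3.2.2 Proof of Theorem 3

The argument is the usual change of measure [18, 9].

**Fact 2** ([20], Theorem 14.2 and Lemma 15.1). For unit-variance Gaussian leaves, any algorithm, and any event $\mathcal A$ determined by the plays and observations of the first $T$ rounds,

$$\Pr\nolimits_\mu[\mathcal A]+\Pr\nolimits_{\mu'}[\neg\mathcal A]\ge\frac12\exp\Big(-\sum_i\mathbb E_\mu[N_i(T+1)]\frac{(\mu_i-\mu'_i)^2}2\Big).$$

Fix $S\in\mathcal I_0$ and $\eta>0$. Obtain $\mu'$ from $\mu$ by raising the means in $S\cap L$ to $v+\eta$. Then $f(\mu')\ge\min_{i\in S}\mu'_i>v=\mu'_{i^*}$, so $i^*$ has a positive gap under $\mu'$.

Let $\mathcal A=\{N_{i^*}(T+1)\le T/2\}$. By consistency and Markov's inequality, both $\Pr_\mu[\mathcal A]$ and $\Pr_{\mu'}[\neg\mathcal A]$ are $o(T^{a-1})$ for every $a>0$. Put $y_i(T)=\mathbb E_\mu[N_i(T+1)]\Delta_i^2/(2\log T)$. Fact 2 gives

$$\Big(1+\frac\eta{\Delta_{\min}}\Big)^2\liminf_T\sum_{i\in S\cap L}y_i(T)\ge1.$$

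Let $\eta\to0$. Then $y(T)$ satisfies the finitely many constraints of (5) up to a factor $1-o(1)$, so $\liminf_T\sum_{i\in L}2y_i(T)/\Delta_i\ge C_L$. The same argument applies to $U$. Since $Reg(T)/\log T=\sum_{i\ne i^*}2y_i(T)/\Delta_i$, the theorem follows. ∎

### 3.3 The Exponential Constant Term

The term $G(\varepsilon)$ in Theorem 1 is exponential in $k^*$. As in combinatorial semi-bandits [27, 28], such a term is a property of the algorithm.

**Theorem 4.** *For every $k\ge2$ there is a depth-two Gaussian tree with $m=k+1$, $k^*=k$ and $C^*=2k$, on which MTS has $Reg(m+n)\ge n/2$ for all $n\le e^{k/500}/5$.*

*Proof.* The root belongs to MAX. Its children are leaf $m$, with mean $0$, and a MIN node over leaves $1,\dots,k$, with means $1,2,\dots,2$. Then $v=1$, all positive gaps equal $1$, $C_L=2$ and $C_U=2(k-1)$.

Generate the samples from independent standard normal variables $\xi_{i,s}$. As long as only leaf $m$ has been played after the initial rounds, the samples in round $m+s$ equal

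$$\tilde\theta_{m,s}=\hat\mu_{m,s}+\frac{\xi_{m,s}}{\sqrt s}\sim\mathcal N(0,2/s),\qquad\tilde\theta_{i,s}=X_{i,1}+\xi_{i,s}\sim\mathcal N(\mu_i,2)\quad(i\le k).$$

These variables are defined regardless of the plays. By Fact 1, $\Pr[\exists s:\tilde\theta_{m,s}<-2]\le\sum_{s\ge1}e^{-s}/2<0.3$. For each $s$,

$$\Pr\big[\min_{i\le k}\tilde\theta_{i,s}\ge-2\big]\le\big(1-\bar\Phi(2\sqrt2)\big)^k\le e^{-k/500}.$$

So with probability at least $1-0.3-0.2$, leaf $m$ is played in all of the rounds $m+1,\dots,m+n$. ∎

## 4 Game Tree Case

On a tree, the program (5) has a combinatorial solution. An optimal strategy of MAX proves that the value is at least $v$, and an optimal strategy of MIN proves that it is at most $v$. Give an optimal strategy $S$ the cost

$$c(S)=\sum_{i\in S\setminus\{i^*\}}\frac2{\Delta_i},$$

and call it *cheapest* if no optimal strategy of the same player costs less.

**Theorem 5.** *Consider a game tree under Assumptions 1 and 2, and let $S_{\max}$ and $S_{\min}$ be cheapest optimal strategies of MAX and MIN. Then*

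$$C^*=c(S_{\max})+c(S_{\min}).$$

*Almost surely, MTS plays $o(\log T)$ times every leaf that belongs to no cheapest strategy. If $S_{\max}$ and $S_{\min}$ are unique, then $N_i(T)/\log T\to2/\Delta_i^2$ for each of their leaves $i\ne i^*$.*

*Proof.* For nonnegative leaf weights $y$ and a node $u$, let $a_u$ be the smallest weight of a MAX strategy in the subtree of $u$. It is the minimum of the children's values at a MAX node, and their sum at a MIN node.

We show by induction that there is a random MIN strategy of this subtree, $S_u$, with $a_u\Pr[i\in S_u]\le y_i$ for all its leaves $i$. This is clear at a leaf, and also when $a_u=0$. At a MAX node, take the union of the children's random strategies. At a MIN node, choose child $u'$ with probability $a_{u'}/a_u$ and use $S_{u'}$. In both cases the inequality is inherited, because different children have disjoint sets of leaves.

Let $y$ be feasible for (5), and extend it by $y_{i^*}=1$ and $y_i=0$ on $U$. Then $a_u\ge1$ at the root. So $y$ dominates a convex combination of indicators of MIN strategies that avoid $U$, and these are exactly the optimal strategies of MIN.

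Conversely, an optimal strategy of MIN lies in $L\cup\{i^*\}$ and meets every strategy of MAX. Its indicator on $L$ is therefore feasible. All costs in (5) are positive, so the optimal solutions of (5) are exactly the convex combinations of indicators of cheapest MIN strategies. The mirror statement and Theorem 2 complete the proof. ∎

Consider a uniform tree of even depth with alternating players. Every strategy has $\sqrt m$ leaves, so $C^*$ is a sum of $2(\sqrt m-1)$ terms, against $m-1$ terms in (3). Together with $i^*$ this makes $2\sqrt m-1$ leaves, which is the number that alpha-beta examines in a noiseless tree with perfect move ordering [15]. MTS is given no move ordering, and it finds the proof of least statistical cost.

## 5 Conclusion and Future Work

We have shown that unmodified Thompson sampling has logarithmic regret on every minimax structure. We determined its exact constant when one leaf attains the value, and proved that this constant is optimal for Gaussian leaves.

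Several questions remain. For Bernoulli leaves Theorems 1 and 2 apply to MTS, but we do not claim that $C^*$ is then optimal, and we have not analyzed Beta posteriors. When several leaves have mean $v$, we only have the bound of Theorem 1. Trees with chance nodes are outside our model. Finally, it would be useful to remove the exponential initial phase of Theorem 4 by a small change to the algorithm that keeps the optimal constant.

## Appendix A. Proof of Lemmas in Section 3

### A.1 Proof of Lemma 2

Put $d=\hat\mu_{i,n}-a$. The density of $\mathcal N(\hat\mu_{i,n},1/n)$ at $a+u$ is proportional to $e^{ndu-nu^2/2}$. By Jensen's inequality,

$$\int_0^\delta e^{ndu-nu^2/2}\,du\ge\delta\,e^{nd\delta/2-n\delta^2/6}.$$

Consequently,

$$\rho_{i,n}\le\frac{e^{n\delta^2/6}}\delta\int_0^\infty e^{-nd(u+\delta/2)-nu^2/2}\,du.$$

Assumption 1 and $\mu_i-a\ge\delta$ give $\mathbb E[e^{-nds}]\le e^{-n\delta s+ns^2/2}$ for $s\ge0$. With $s=u+\delta/2$ the terms in $u^2$ cancel, and

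$$\mathbb E[\rho_{i,n}]\le\frac{e^{-5n\delta^2/24}}\delta\int_0^\infty e^{-n\delta u/2}\,du\le\frac2{n\delta^2}\,e^{-n\delta^2/5}.$$

To finish, use $\sum_{n\ge1}e^{-nc}/n=\log\big(1+1/(e^c-1)\big)\le\log(1+1/c)$ with $c=\delta^2/5$. ∎

### A.2 Proof of Lemma 5

Write $n=N_i(t)$. For fixed $n$ and a fixed path, the functions $\pi_i$, $1-\pi_i$, $\phi_i$ and $h_i$ are positive and continuous on $[v-\varepsilon,v+\varepsilon]$. Any finite set of values of $n$ can therefore be absorbed into $K$, and we may assume that $n$ is large.

Let $i\in L$ and $u=x-\hat\mu_{i,n}$. By (P1) and $\varepsilon\le\Delta_i/4$, we have $\Delta_i/2\le u\le K$ whenever $|x-v|\le\varepsilon$. Here $\phi_i(x)=\sqrt n\,\varphi(\sqrt n\,u)$ and $\pi_i(x)=\bar\Phi(\sqrt n\,u)$, so Fact 1 gives

$$\frac{nu^2}2\le\log\frac1{\pi_i(x)}\le\frac{(\sqrt n\,u+1)^2}2+1,\qquad nu\le h_i(x)\le nu+\sqrt n. \tag{17}$$

In particular $\pi_i(x)$ and $\phi_i(x)$ are exponentially small in $n$. This proves (a) for $L$ and the first part of (b). For $i\in U$ and large $n$, we have $\hat\mu_{i,n}>v+\varepsilon$, so $\pi_i(x)\ge1/2$. This completes (a).

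Now let $i\in L$ and $x\in W_t$. Since $n\le t$, we have $x\ge v-n^{-1/3}$, and (P1) gives $u\ge\Delta_i-Kn^{-1/3}$. By (17),

$$\frac1{h_i(x)}\le\frac1{nu}\le\frac1{n\Delta_i}+Kn^{-4/3},$$

$$\Delta_ih_i(x)\le nu^2+Kn^{2/3}\le2\log\frac1{\pi_i(x)}+Kn^{2/3}.$$

These are the rest of (b), and (c). If also $x\le v+n^{-1/3}$, then $u\le\Delta_i+Kn^{-1/3}$, and (17) gives (d). ∎
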